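\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{Simultaneously Moving Cops and Robbers\\ via the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the \emph{concurrent cops and robber (CCCR)} game, in which both sides choose their moves at the same time. Konstantinidis and Kehagias showed that, on a finite connected graph, the number of cops needed for capture with probability one is the classical cop number. We contribute the following.
\begin{enumerate}
\item A short, self-contained proof of this theorem, for any number of cops. The cops simply perform random walks. If this fails, the positions which maximize the robber's escape probability form a set in which he can stay forever, even in the turn-based game.
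\item As a supplement, a proof by the same principle that this many cops capture in finite expected time, together with a direct derivation of the value of the capture time game.
\end{enumerate}
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns two versions of cops and robber. In the \emph{turn-based} version (TBCR) \cite{NW,Q} the sides alternate, so each can react to the other's last move. In the \emph{concurrent} version (CCCR), due to Konstantinidis and Kehagias \cite{KK}, they move together. The main result of \cite{KK} (Theorem 3.7 there) says that the two games have the same cop number on every finite connected graph.

The proof in \cite{KK} transfers strategies from one game to the other. The cops take a memoryless TBCR strategy with bounded capture time and feed it guesses of the robber's moves. A time-shifted simulation shows that a long run of correct guesses ends in capture, and the Borel--Cantelli lemma completes the argument. A second simulation deals with the robber.

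We show instead that in both games the cops fail exactly when there is a certain set of positions, which we call a \emph{refuge}. In CCCR the refuge is the set on which one function attains its maximum. This removes the guessing, the simulations, the capture time bound, the appeal to memoryless winning strategies and the tail estimate. The only probabilistic step is to condition on the first round.

Section \ref{sec2} fixes the rules and notation. Section \ref{sec3} contains the whole proof of the main theorem and relies on no outside result. Section \ref{sec4} is a supplement on expected capture time. Section \ref{sec5} gives the sources of the ideas, and Section \ref{sec6} closes with some consequences and questions.

\section{Preliminaries}\label{sec2}

Throughout, $G=(V,E)$ is a finite, simple, undirected, connected graph. Player $C$ controls $K\geq1$ cops and player $R$ controls one robber.

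\subsection{Definition of the Games}

Let $N[u]$ consist of the node $u$ and its neighbors. For a cop placement $x=(x^1,\dots,x^K)\in V^K$ put $N[x]=N[x^1]\times\dots\times N[x^K]$. A move of $C$ takes the cops from $x$ to some $x'\in N[x]$. A move of $R$ takes the robber from $y$ to some $y'\in N[y]$.

\begin{enumerate}
\item In TBCR, $C$ places the cops, $R$ places the robber, and then they move alternately, beginning with $C$. The robber is captured as soon as he shares a node with a cop.
\item In CCCR the initial locations are prescribed, and in each round $x'$ and $y'$ are chosen simultaneously. The robber is captured if he shares a node with a cop initially or after a round. He is also captured, \emph{en passant}, if he and a cop exchange nodes.
\end{enumerate}

\subsection{Nomenclature and Notation}

A \emph{position} is an element $(x,y)$ of the finite set $S=V^K\times V$. It is \emph{free} if $y\neq x^i$ for all $i$, and is a \emph{capture position} otherwise.

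Both players see all past positions. A CCCR \emph{strategy} assigns to each finite history a probability distribution on the player's legal moves; given the history, the two moves are drawn independently. A strategy is \emph{memoryless} if it depends on the current position only. The \emph{uniform} cop strategy always draws $x'$ uniformly from $N[x]$.

\section{Cop Numbers}\label{sec3}

\begin{definition}
$K$ cops \emph{win TBCR} if $C$ can force capture. They \emph{win CCCR} if, from every initial position, $C$ has a strategy which captures with probability one against every strategy of $R$. The least such numbers $K$ are the \emph{cop number} $c(G)$ and the \emph{concurrent cop number} $\widetilde c(G)$, respectively.
\end{definition}

We fix $K$ and compare both games with the following object.

\begin{definition}
A \emph{refuge} is a nonempty set $W$ of free positions such that
\[
\forall (x,y)\in W\quad\exists y'\in N[y]\quad\forall x'\in N[x]:\quad(x',y')\in W.
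\]
Such a $y'$ is called a \emph{safe move} at $(x,y)$.
\end{definition}

Taking $x'=x$ shows that a safe move never leads to a node currently occupied by a cop.

\begin{lemma}\label{lem:evade}
If there is a refuge, then $K$ cops win neither CCCR nor TBCR.
\end{lemma}

\begin{proof}
Start CCCR in a refuge $W$ and let $R$ make safe moves. He is never captured en passant, since he never moves to a cop's current node. The position stays in $W$, so he is never captured at all.

For TBCR, consider the placements $x$ with $(x,y)\in W$ for some $y$. They form a nonempty set which is closed under cop moves; as $G$ is connected, this set is $V^K$. So, whichever $x$ is chosen by $C$, player $R$ can pick $(x,y)\in W$ and place the robber on a safe move at $(x,y)$. From then on each cop move produces a position in $W$, and $R$ answers with a safe move.
\end{proof}

\begin{lemma}\label{lem:turn}
If $K$ cops do not win TBCR, then there is a refuge.
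\end{lemma}

\begin{proof}
Let $W$ be the set of free positions from which, with $R$ to move, $C$ cannot force capture. If $W$ were empty, $C$ would win by placing the cops anywhere and staying put on his first move. Suppose $(x,y)\in W$ had no safe move. Then every $y'\in N[y]$ would have an answer $x'\in N[x]$ with $(x',y')\notin W$, after which $C$ has captured or can force capture. This contradicts $(x,y)\in W$.
\end{proof}

\begin{lemma}\label{lem:max}
If $K$ cops do not win CCCR, then there is a refuge.
\end{lemma}

\begin{proof}
Let $C$ use the uniform strategy. Let $p(x,y)$ be the supremum, over all strategies of $R$, of the probability that the robber is never captured when play starts at $(x,y)$. Then $p$ vanishes at capture positions and, by hypothesis, is positive somewhere. At every free position,
\begin{equation}\label{eq:mean}
p(x,y)\leq\max_{y'\in N[y]}\ \frac{1}{|N[x]|}\sum_{x'\in N[x]}p(x',y').
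\end{equation}
Indeed, the first cop move $x'$ is uniform and independent of the first robber move $y'$. Given these moves, the robber is either captured or faces the same cop strategy from $(x',y')$, so he escapes with probability at most $p(x',y')$.

Let $m=\max_S p>0$ and $W=\{s\in S:p(s)=m\}$, a nonempty set of free positions. For $(x,y)\in W$, choose $y'$ attaining the maximum in (\ref{eq:mean}). The numbers $p(x',y')$, $x'\in N[x]$, are at most $m$ and their average is at least $m$. Hence they all equal $m$, and $W$ is a refuge.
\end{proof}

\begin{theorem}[Konstantinidis and Kehagias]\label{thm:main}
Every finite connected graph $G$ satisfies $\widetilde c(G)=c(G)$.
\end{theorem}

\begin{proof}
By the three lemmas, for every $K$ and in either game, $K$ cops win if and only if there is no refuge.
\end{proof}

\section{Time Optimality}\label{sec4}

The tail estimate which we have avoided is used again in \cite[Theorem 4.4]{KK}, to show that the optimal expected capture time is finite. The maximum principle replaces it there too. For completeness we also prove the rest of that theorem, by standard value iteration. The only outside result needed is von Neumann's minimax theorem: every finite zero-sum matrix game has a value, denoted $\mathbf{Val}$, and optimal mixed moves for both players.

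Let $s_t$ be the CCCR position after round $t$, and let $Q(s,x',y')$ be the position which follows $s$ under the moves $x',y'$. A robber taken en passant is put on his captor's node, and the position is frozen after capture. Let $\tau\leq\infty$ be the first $t\geq0$ for which $s_t$ is a capture position. The \emph{payoff} $\mathbb E\tau$ is maximized by $R$ and minimized by $C$.

For $f:S\to[0,\infty)$ put $\Psi f(s)=0$ at capture positions and
\[
\Psi f(s)=1+\mathbf{Val}\bigl[f(Q(s,x',y'))\bigr]_{x'\in N[x],\,y'\in N[y]}
\]
at free positions $s=(x,y)$. The map $\Psi$ is monotone and continuous. Thus the functions $f_0=0$, $f_{n+1}=\Psi f_n$ increase to a limit $v:S\to[0,\infty]$.

\begin{theorem}
For every finite connected $G$ and every $K\geq1$, the game started at $s$ has value $v(s)$. More precisely, the following hold, each with one strategy for all $s$.
\begin{enumerate}
\item $C$ has a memoryless strategy ensuring $\mathbb E\tau\leq v(s)$.
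\item For each $\varepsilon>0$, $R$ has a memoryless strategy ensuring $\mathbb E\tau\geq v(s)-\varepsilon$ where $v(s)<\infty$, and $\mathbb E\tau\geq1/\varepsilon$ where $v(s)=\infty$.
\item If $K\geq c(G)$, then $v$ is finite everywhere and $R$ has a memoryless strategy ensuring $\mathbb E\tau\geq v(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} At a free position $s$, let $\mu_n$ be an optimal mixed cop move in the matrix game defining $\Psi f_n(s)$, and let $\mu$ be a limit point of $(\mu_n)$. For $k\leq n$ and every $y'$,
\[
1+\sum_{x'}\mu_n(x')f_k(Q(s,x',y'))\leq f_{n+1}(s)\leq v(s).
\]
Passing to the limit first in $n$ and then in $k$ gives $1+\sum_{x'}\mu(x')v(Q(s,x',y'))\leq v(s)$, where $0\cdot\infty=0$. If $C$ plays such a $\mu$ at each free position, induction on $t$ yields $\mathbb E\min(\tau,t)+\mathbb Ev(s_t)\leq v(s_0)$. Hence $\mathbb E\tau\leq v(s_0)$.

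\textbf{Part 2.} Suppose $f:S\to[0,\infty)$ satisfies $f\leq\Psi f$. At each free $s$, let $R$ play optimally in the matrix game defining $\Psi f(s)$. Induction on $t$ yields
\[
f(s_0)\leq\mathbb E\min(\tau,t)+\mathbb Ef(s_t)\leq\mathbb E\tau+\Pr(\tau>t)\max_S f.
\]
Either $\mathbb E\tau=\infty$ or the last term tends to zero, so $\mathbb E\tau\geq f(s_0)$. Now take $f=f_n$ with $n$ large.

\textbf{Part 3.} Since $C$ may move uniformly, at free positions we have
\[
f_n(x,y)\leq\Psi f_n(x,y)\leq1+\max_{y'\in N[y]}\frac1{|N[x]|}\sum_{x'\in N[x]}f_n(x',y').
\]
Suppose $M_n=\max_S f_n$ tends to infinity. Then a limit point $p$ of $f_n/M_n$ has maximum $1$, vanishes at capture positions and satisfies (\ref{eq:mean}). As in Lemma \ref{lem:max}, the set $\{s:p(s)=1\}$ is a refuge. By Lemma \ref{lem:evade} this is impossible for $K\geq c(G)$. So $v$ is finite, $v=\Psi v$ by continuity, and Part 2 applies with $f=v$.
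\end{proof}

\section{Related Work}\label{sec5}

The closest work is \cite{KK}, which contains the only earlier proof of Theorem \ref{thm:main} known to us. The observation that a turn-based evasion still works under simultaneous moves is theirs; Lemmas \ref{lem:evade} and \ref{lem:turn} express it through an invariant set. Repeated guessing had also been used to capture an invisible robber with $c(G)$ cops \cite{KMP}.

The tools used here are not new. A refuge is a trap, in the sense of reachability games. For TBCR, the criterion it provides is a form of the known characterizations of graphs on which $K$ cops win \cite{NW,BCP,CM}. The same closure condition describes the states of value zero in a concurrent reachability game; see \cite{AHK} and \cite[Section 4.1]{CAH}. Lemma \ref{lem:max} could also be deduced from the theory of end components in Markov decision processes (see \cite[Section 3]{CAH}), and it is related to the positive limit-one property of \cite{Ch}. We prove it instead by the textbook maximum principle for discrete harmonic functions \cite{DS}. Our contribution is to notice that this principle, applied to randomly walking cops, directly produces a winning robber strategy for TBCR.

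The operator $\Psi$ goes back to Shapley \cite{Sh}, and value iteration was applied to CCCR in \cite{KK}. The existence of values and of optimal or nearly optimal strategies in Section \ref{sec4} belongs to the general theory of positive stochastic games \cite{FV} and stochastic shortest path games \cite{PB}.

\section{Concluding Remarks}\label{sec6}

The proof of Lemma \ref{lem:max} uses only the failure of the uniform strategy. So on a finite connected graph there are just two cases. If $K\geq c(G)$, cops who step independently and uniformly within their closed neighborhoods capture with probability one, without observing the robber or each other. If $K<c(G)$, then from some initial position the robber evades all cop strategies with certainty. Two quantitative questions are left open here.
\begin{enumerate}
\item How large can the optimal expected capture time be, for $c(G)$ cops on a graph with $n$ nodes?
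\item By what factor can the uniform strategy be slower than an optimal one?
\end{enumerate}

\end{document}
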